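# Group feature screening from incomplete records: when missing entries do not raise the sample-size exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** A group of $k$ covariates with $J$ levels each has $N=J^k$ cells. With complete data and arbitrary cell probabilities, detecting a non-negligible Gini purity gain takes about $N^{2/3}$ records. We assume that each entry is observed independently, completely at random, with known probability $q$, so that complete records are exponentially rare in $k$. For fixed $J$, we give a model-free screening procedure that still attains the exponent $2/3$ when $q^2\ge 3/4$. We prove that no procedure attains it when $q^2<2/3$. Thus the exponent has a phase transition at a missing rate between 13.3% and 18.4%. We also show that the optimal dependence on $k$ is $\{1+(J-1)/q^2\}^{k/2}$, up to powers of $k$, for balanced cells, for weak signals, and for small $q$ with purity gain at least $k^{-2}$. For binary covariates, the last case covers all $q\le 3/4$. For strong signals and unbalanced cells, an intermediate range of $q$ remains open.

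**Keywords:** ultrahigh-dimensional; group feature screening; Gini impurity; missing data; minimax sample size

**Mathematics Subject Classification:** 62H30, 62D10, 62C20

## 1. Introduction

Feature screening, introduced by Fan and Lv [8], reduces a very large set of predictors by examining them one at a time. For categorical covariates, Huang et al. [11] used Pearson's statistic, and Ni and Fang [14] used information gain. He and Deng [9] extended the latter to groups of covariates, and Sang and Dang [17] screened groups by Gini distance correlation. Wang et al. [19] ranked groups by their Gini purity gain. Their theory assumes complete data, comparable cell probabilities, and a sample size $n\gg N^2$, where $N$ is the number of cells of a group. They leave missing data as an open direction.

Missing data are especially harmful to groups. If each of $k$ entries is observed with probability $q$, only a fraction $q^k$ of the records is complete. Ni et al. [15] and He et al. [10] gave sufficient conditions for screening with covariates missing at random, and Zhang et al. [20] constructed two-sample tests under blockwise missingness. Berrett and Samworth [2] studied minimax rates for testing the missingness mechanism itself. Work on population recovery [4, 6, 16] estimates individual cell probabilities from incomplete records. For complete data, Chan et al. [3], following [1, 18], proved that detecting total variation distance $\varepsilon$ between two distributions on $N$ cells takes order

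$$N^{2/3}\varepsilon^{-4/3}+N^{1/2}\varepsilon^{-2} \tag{1.1}$$

samples. Applying their test to the complete records multiplies this by $q^{-k}$, a positive power of $N$. To our knowledge, it was not known how much of this loss is necessary.

We study this question for $J$-level entries that are missing independently and completely at random, with $q$ known. Our first result is that a constant fraction of the entries can be lost without changing the exponent. For $q^2>1/2$, arbitrary cell probabilities and any number of classes,

$$N^{2/3}\varepsilon^{-4/3}+N^{1/(2q^2)}\varepsilon^{-2} \tag{1.2}$$

records suffice for sure screening, up to logarithmic factors. Here $\varepsilon$ is the signal strength defined in Section 2.1. For fixed $\varepsilon$ and $q^2\ge3/4$, this matches (1.1). Our second result is that no procedure attains the exponent $2/3$ when $q^2<2/3$.

Our third result identifies the cost of missingness in the other main regimes. Put

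$$\Xi=1+(J-1)/q^2 .$$

For every $q$ and $\varepsilon\le N^{-1/4}$, the optimal sample size is $\Xi^{k/2}\varepsilon^{-2}$, up to logarithmic factors. For purity gain at least $k^{-2}$, the optimal exponent is $\frac12\log_J\Xi$ when the cells are balanced or $q\le q_0(J)$, where $q_0(J)>0$ and $q_0(2)=3/4$. For unbalanced cells and $q_0(J)<q<\sqrt3/2$, we only bound this exponent.

Optimal complete-data tests count pairs of records in the same cell and downweight heavy cells [3, 5]. With missing entries, neither the matches nor the cells are visible. A match can be estimated without bias by the signed estimator of population recovery [6, 16], but reweighting records generally destroys its cancellation. Our main tool is a match score that admits arbitrary weights on partially specified cells, remains exactly unbiased, and has a second moment that can be controlled from incomplete records. Its random marks are in the spirit of the Edwards–Sokal coupling [7], and we learn its weights by a multiplicative scheme in the spirit of Luby and Nisan [13]. One lower bound adapts the heavy-and-light construction of [1, 3, 18]. The other is Ingster's second-moment argument with unequal variances, as in [12].

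Section 2 constructs the procedure, and Section 3 states its properties. Section 4 compares exponents numerically, and Section 5 concludes. The proofs are in the Appendix.

## 2. Group feature screening procedure

### 2.1. Purity gain and incomplete records

Let $Y\in\{1,\dots,R\}$ be the response, and let the groups $X_1,\dots,X_G$ take values in $\mathcal X=\{1,\dots,J\}^k$, where $J\ge2$ and $N=J^k$. The target set is

$$D=\{g: X_g\text{ is not independent of }Y\}.$$

Fix a group and drop its subscript. Let $w(x)=P(X=x)$, and let $p,\,p(x)\in\mathbb R^R$ be the distributions of $Y$ and of $Y$ given $X=x$. The purity gain of [19] and its unsquared version are

$$GP=\sum_x w(x)\|p(x)-p\|^2,\qquad \varepsilon_g=\sum_x w(x)\|p(x)-p\|,$$

with the Euclidean norm. Since $\|p(x)-p\|\le\sqrt2$, and by Jensen's inequality,

$$GP/\sqrt2\le\varepsilon_g\le\sqrt{GP}. \tag{2.1}$$

For two equally likely classes, $\sqrt2\,\varepsilon_g$ is the total variation distance between the class-conditional laws of $X$.

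A *record* consists of $Y$ and a string $Z\in\mathcal Z=\{1,\dots,J,*\}^k$. Independently of one another and of $(X,Y)$, the entries of $X$ are copied to $Z$ with probability $q$ and replaced by $*$ otherwise. We write $Q=q^2$, the probability that an entry is observed in both of two records.

### 2.2. An unbiased match score

Fix $a\in\{0,\dots,k\}$ and $t\in(0,1)$. For a set $A$ of $a$ coordinates, the *cylinder* $[x_A]$ consists of the cells that agree with $x$ on $A$. Its probability is $w[x_A]$. We write $\operatorname{av}_A$ for the average over all sets of $a$ coordinates. Let $\omega$ assign a weight in $[0,1]$ to each cylinder, and put

$$\alpha=Q(1-t^2),\qquad \beta=Q(1-Q)(1+t)^2,\qquad \Lambda^{-1}=\binom ka\alpha^a\beta^{k-a}.$$

Given $z,z'\in\mathcal Z$, mark each coordinate with $z_i=z_i'\ne *$ independently with probability $1-t^2$. Let $A$ be the marked set. For $i\notin A$, define

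$$\psi_i=\frac1{1+t}\times\begin{cases}1/(Qt),&\text{both entries are observed and equal},\\ -1/Q,&\text{both are observed and different},\\ 1/(1-Q),&\text{at least one is missing}.\end{cases}$$

Set $\widetilde K=0$ if $|A|\neq a$, and otherwise set

$$\widetilde K=\binom ka^{-1}\alpha^{-a}\,\omega[z_A]\prod_{i\notin A}\psi_i .$$

The *match score* $K(z,z')$ is the expectation of $\widetilde K$ over the marks. It is symmetric.

**Proposition 2.1.** *Let $Z,Z'$ be independent incomplete observations of fixed cells $x,x'$. For every $\omega$,*

$$E\,K(Z,Z')=I\{x=x'\}\operatorname{av}_A\omega[x_A], \tag{2.2}$$

$$E\,K(Z,Z')^2\le\Lambda\operatorname{av}_A\big(I\{x_A=x'_A\}\,\omega[x_A]^2\big). \tag{2.3}$$

Thus the mean sees only exact matches, while the second moment is governed by matches on $a$ random coordinates.

### 2.3. The screening procedure

Given $\delta\in(0,1)$ and a positive integer $m$, put

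$$L=\log(GN/\delta),\qquad B=\lceil36L\rceil,\qquad h=\lceil\log_2N\rceil,$$

$$\pi=P\{\mathrm{Bin}(k,q)\ge a\},\qquad \lambda=hJ^{-a}+\frac1{m\pi}.$$

The procedure uses $n=(h+4)Bm$ records and treats each group separately.

**Step 1: learning the weights.** For a function $\sigma\ge1$ on $\mathcal X$, let $\omega[x_A]$ be the reciprocal of the mean of $\sigma$ over $[x_A]$. Define the *load* of a cell by

$$\ell(x)=\operatorname{av}_A\big(w[x_A]\,\omega[x_A]\big).$$

For a record with observed coordinate set $S$, let $\zeta_x(Z)$ be the average of $I\{Z_A=x_A\}\omega[x_A]$ over the $a$-subsets $A$ of $S$. Set $\zeta_x(Z)=0$ if $|S|<a$.

Start with $\sigma\equiv1$ and perform $h$ rounds, each with $Bm$ fresh records. In each round, simultaneously double $\sigma(x)$ at every $x$ for which the sample mean of $\zeta_x$ is at least $2\pi\lambda$. Then update $\omega$.

**Proposition 2.2.** *For every $w$, with probability at least $1-\delta/(2G)$, Step 1 ends with*

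$$\sum_x\sigma(x)\le2N,\qquad \max_x\ell(x)\le4\lambda. \tag{2.4}$$

**Step 2: voting.** Pair the remaining records. From a pair $(Z,Y),(Z^*,Y^*)$, retain $Z$ and $\Delta=e_Y-e_{Y^*}$, where $e_r$ is the $r$th unit vector. Divide these observations into $B$ blocks, each with two halves $(Z_i,\Delta_i)_{i\le m}$ and $(Z_j',\Delta_j')_{j\le m}$. In each block, compute

$$T_0=\frac1{m^2}\sum_{i,j}\langle\Delta_i,\Delta_j'\rangle K(Z_i,Z_j'),$$

$$T_z=\Big\langle\frac1m\sum_i\Delta_iK(z,Z_i),\ \frac1m\sum_j\Delta_j'K(z,Z_j')\Big\rangle,\qquad z\in\mathcal Z.$$

For each statistic, find the fraction of blocks in which it is positive. The screening index $\hat v_g$ is the largest of these fractions, and

$$\hat D=\{g:\hat v_g\ge2/3\}.$$

The statistic $T_0$ compares the labels of matching records. The statistics $T_z$ cover the alternatives under which its variance is large. Since $2^k\le N$ and $|\mathcal Z|<N^2$, the number of arithmetic operations is polynomial in $n$, $G$ and $N$.

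## 3. Group feature screening property

We use the following conditions.

**Condition 1 (C1).** *The records are independent and identically distributed. Within each group, the entries are observed independently with known probability $q\in(0,1)$. The missingness is independent of $(Y,X_1,\dots,X_G)$.*

**Condition 2 (C2).** *For some $\varepsilon\in(0,1]$, $\min_{g\in D}\varepsilon_g\ge\varepsilon$.*

**Condition 3 (C3).** *For a constant $c\ge1$, every cell of every group has probability at most $c/N$.*

By (2.1), Condition (C2) holds if every group in $D$ has purity gain at least $\sqrt2\,\varepsilon$. Condition (C3) is the upper half of the cell-balance assumption in [19], and we use it only where stated. We assume nothing about $R$, the class probabilities, or the dependence between groups.

**Theorem 3.1 (Sure screening property).** *Under (C1) and (C2), $P(\hat D=D)\ge1-\delta$ whenever*

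$$m\ge200\left\{\big(hN^2J^{-a}\Lambda\big)^{1/2}\varepsilon^{-2}+\big(N^2\Lambda/\pi\big)^{1/3}\varepsilon^{-4/3}\right\}. \tag{3.1}$$

*If (C3) also holds, one may skip Step 1 and take $\omega\equiv1$. Then $m\ge200(cN^2J^{-a}\Lambda)^{1/2}\varepsilon^{-2}$ suffices.*

On the event $\hat D=D$, every group in $D$ ranks above every other group, so the theorem also gives ranking consistency. Two choices of $(a,t)$ make the bound explicit.

**Theorem 3.2 (Sample size).** *There are constants $q_0(J)>0$, with $q_0(2)=3/4$, for which the following holds. Under (C1) and (C2), suitable $a,t,m$ give $P(\hat D=D)\ge1-\delta$ with at most $Ck^2Ln_0$ records, where:*

*(a) $n_0=N^{2/3}\varepsilon^{-4/3}+N^{1/(2q^2)}\varepsilon^{-2}$, if $q^2>1/2$;*

*(b) $n_0=\Xi^{k/2}\varepsilon^{-2}$, if $q\le q_0(J)$, or $\varepsilon\le N^{-1/4}$, or (C3) holds.*

*The constant $C$ depends only on $J$ and $q$, and on $c$ when (C3) is used.*

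For optimality, it suffices to consider one group. Fix $J$, $q$ and $R\ge2$, and assume (C1). Let $n_k$ be the least sample size at which some test distinguishes independence from $GP\ge k^{-2}$, with both error probabilities uniformly at most $1/3$. Define

$$\gamma_J(q)=\limsup_{k\to\infty}\frac{\log n_k}{\log N}.$$

**Theorem 3.3 (Optimality and phase transition).** *For every $J\ge2$:*

*(i) $\gamma_J(q)\ge\max\{2/3,\ \frac12\log_J\Xi\}$ for all $q$.*

*(ii) $\gamma_J(q)=2/3$ if $q^2\ge3/4$, whereas $\gamma_J(q)>2/3$ if $q^2<2/3$. Both statements remain true if $k^{-2}$ is replaced by any constant in $(0,1/12]$.*

*(iii) $\gamma_J(q)=\frac12\log_J\Xi$ if $q\le q_0(J)$. If the distributions are restricted by (C3), the exponent equals $\frac12\log_J\Xi$ for every $q$.*

*(iv) For every $q$, all large $k$, and $0<\varepsilon\le N^{-1/4}$, the least sample size for distinguishing independence from $\varepsilon_g\ge\varepsilon$ lies between $C^{-1}k^{-1}\Xi^{k/2}\varepsilon^{-2}$ and $Ck^3\Xi^{k/2}\varepsilon^{-2}$, where $C=C(J,q)$.*

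The function $\gamma_J$ is nonincreasing, since one can always delete more entries. Part (ii) therefore gives a critical missing rate between $1-\sqrt{3/4}\approx0.134$ and $1-\sqrt{2/3}\approx0.184$. Below that rate, the exponent equals its complete-data value. Above it, the exponent is strictly larger.

The reason is that, in the hardest complete-data instances, heavy cells already produce about $n$ uninformative matches. Missing entries create further accidental matches, but these matter only when their contribution exceeds that level.

## 4. Numerical comparison

Take $J=2$. For $1-q\le t<1$ and $a=\lfloor(k+1)(1-t)\rfloor$, we have $\pi\ge1/(k+1)$. Theorem 3.1 and Stirling's formula then give

$$\gamma_2(q)\le\max\Big\{\frac{1+t+\Phi}2,\ \frac{2+\Phi}3\Big\},\qquad \Phi=\log_2\frac{t^t}{Q(1-Q)^t(1+t)^{1+t}}. \tag{4.1}$$

Table 1 evaluates the proved bounds and involves no simulation. The upper bounds at 15% and 20% use (4.1) with $t=0.33$ and $t=0.31$. The last row is $2/3+\log_2(1/q)$, the exponent of the optimal test applied to complete records only.

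**Table 1.** Exponent of $N$ in the sample size, for binary covariates.

| Missing rate $1-q$ | 5% | 10% | 15% | 20% | 25% | 50% |
|---|---|---|---|---|---|---|
| Lower bound, Theorem 3.3(i) | 0.667 | 0.667 | 0.667 | 0.679 | 0.737 | 1.161 |
| Proposed procedure | 0.667 | 0.667 | 0.668 | 0.689 | 0.737 | 1.161 |
| Complete records only | 0.741 | 0.819 | 0.901 | 0.989 | 1.082 | 1.667 |

## 5. Conclusions

When entries are missing independently and completely at random at a known rate, strong group signals can be screened at the complete-data exponent even with 13% of the entries absent. Weak signals behave differently: their cost is $\Xi^{k/2}\varepsilon^{-2}$ up to logarithmic factors, and its exponent increases with the missing rate from the outset.

We have not located the critical rate exactly, nor determined $\gamma_J(q)$ for $q_0(J)<q<\sqrt3/2$. We do not claim that the logarithmic factors, including the dependence on $G$, are optimal.

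## Appendix

*Proof of Proposition 2.1.* Given $x,x'$, the coordinates and their marks are independent. Let $u_i$ indicate that coordinate $i$ is unmarked.

If $x_i=x_i'$, the coordinate is marked with probability $\alpha$. It is jointly observed but unmarked with probability $Qt^2$. Hence

$$E(u_i\psi_i)=\frac{t+1}{1+t}=1,\qquad E(u_i\psi_i^2)=\frac{Q^{-1}+(1-Q)^{-1}}{(1+t)^2}=\frac1\beta .$$

If $x_i\ne x_i'$, the coordinate is never marked, and

$$E(u_i\psi_i)=\frac{-1+1}{1+t}=0,\qquad E(u_i\psi_i^2)=\frac1\beta .$$

Fix $A$ with $|A|=a$. The event that the marked set is $A$ contributes

$$\binom ka^{-1}\omega[x_A]\,I\{x=x'\}$$

to $E\widetilde K$, and

$$\binom ka^{-2}\alpha^{-a}\beta^{-(k-a)}\,\omega[x_A]^2\,I\{x_A=x_A'\}$$

to $E\widetilde K^2$. Sum over $A$, and use $EK=E\widetilde K$ and $EK^2\le E\widetilde K^2$. □

*Proof of Proposition 2.2.* Condition on the previous rounds. Given $|S|\ge a$, a uniform $a$-subset of $S$ is uniform among all $a$-sets and independent of $X$. Thus $\zeta_x\in[0,1]$ has mean $\pi\ell(x)$.

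Call it an error to double $\sigma(x)$ when $\ell(x)\le\lambda$, or not to double it when $\ell(x)\ge4\lambda$. By the Chernoff bounds, an error at $x$ has probability at most $e^{-Bm\pi\lambda/3}\le e^{-12L}$. The probability of any error in any round is at most $hNe^{-12L}\le\delta/(2G)$. Suppose that no error occurs.

The sum of $\sigma$ over a cylinder is $J^{k-a}/\omega[x_A]$. Therefore, at every stage,

$$\sum_x\sigma(x)\ell(x)=J^{k-a}. \tag{A.1}$$

Only cells with $\ell(x)>\lambda$ are doubled. By (A.1), a round increases $\sum_x\sigma(x)$ by at most $J^{k-a}/\lambda\le N/h$. The final sum is thus at most $2N$.

Loads never increase. If a final load satisfied $\ell(x)>4\lambda$, then $\sigma(x)$ would have been doubled in every round, giving $\sigma(x)=2^h\ge N$. But then (A.1) gives $\ell(x)\le J^{-a}\le\lambda$, a contradiction. □

**Lemma 1.** *Fix the weights, and let $(Z,\Delta),(Z',\Delta')$ be independent observations from Step 2. Put*

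$$\mu=E\{\langle\Delta,\Delta'\rangle K(Z,Z')\},\qquad V=EK(Z,Z')^2 .$$

*If $\mu>0$ and $m^2\mu^2\ge1176V$, then one fixed statistic among $T_0$ and the $T_z$ is positive with probability at least $5/6$.*

*Proof.* Let $F(z)=E\{\Delta'K(z,Z')\}$ and $v(z)=EK(z,Z')^2$. Recall that $\|\Delta\|^2\le2$.

Suppose first that $\|F(z)\|^2>48v(z)/m$ for some $z$. Each of the two averages defining $T_z$ has mean $F(z)$ and mean squared error at most $2v(z)/m$. By Markov's inequality, with probability at least $5/6$, both are at distance less than $\|F(z)\|/\sqrt2$ from $F(z)$. Both then make an angle of less than $45^\circ$ with $F(z)$, so $T_z>0$.

Otherwise, $\|F(z)\|^2\le48v(z)/m$ for all $z$. Then $E\langle\Delta,F(Z)\rangle^2\le96V/m$. Expanding the variance of the double sum gives

$$\operatorname{Var}T_0\le\frac2m\cdot\frac{96V}m+\frac{4V}{m^2}=\frac{196V}{m^2}.$$

Since $ET_0=\mu$, Chebyshev's inequality gives $P(T_0\le0)\le1/6$. □

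*Proof of Theorem 3.1.* We show that each group is misclassified with probability at most $\delta/G$. Condition on Step 1.

Let $g\notin D$. Then $Z,Y,Y^*$ are independent, so $(Z,\Delta)$ and $(Z,-\Delta)$ have the same law. Reversing all signs in one half-block shows that every statistic is positive with probability at most $1/2$. There are at most $N^2$ statistics. Hoeffding's inequality gives

$$P(g\in\hat D)\le N^2e^{-B/18}\le\delta/G.$$

Now let $g\in D$, and suppose that (2.4) holds. Put

$$f(x)=E(\Delta I\{X=x\})=w(x)\{p(x)-p\},\qquad \bar\omega(x)=\operatorname{av}_A\omega[x_A].$$

By (2.2), $\mu=\sum_x\|f(x)\|^2\bar\omega(x)$. Jensen's inequality gives

$$\sum_x\frac1{\bar\omega(x)}\le\operatorname{av}_A\sum_x\frac1{\omega[x_A]}=\sum_x\sigma(x)\le2N.$$

Since $\sum_x\|f(x)\|=\varepsilon_g$, the Cauchy–Schwarz inequality yields $\mu\ge\varepsilon^2/(2N)$. By (2.3) and $\omega^2\le\omega$,

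$$V\le\Lambda\sum_xw(x)\ell(x)\le4\Lambda\lambda.$$

Lemma 1 therefore applies if

$$m^2\varepsilon^4\ge18816\,N^2\Lambda\Big(hJ^{-a}+\frac1{m\pi}\Big).$$

By (3.1), each of the two terms on the right is at most half of the left side. Hoeffding's inequality for the statistic supplied by Lemma 1 gives $P(g\notin\hat D)\le e^{-B/18}\le\delta/(2G)$. Adding the failure probability in Proposition 2.2 proves the first claim.

Under (C3), with $\omega\equiv1$, the same calculations give $\mu\ge\varepsilon^2/N$ and $V\le c\Lambda J^{-a}$. This proves the second claim. □

*Proof of Theorem 3.2.* For $s\in(0,1)$, the integer $a=\lfloor(k+1)s\rfloor$ is a mode of $\mathrm{Bin}(k,s)$. Consequently,

$$|a-sk|\le1,\qquad \binom kas^a(1-s)^{k-a}\ge\frac1{k+1}.$$

If $s\le q$, stochastic domination also gives $\pi\ge1/(k+1)$. We take $s=1-t$ throughout. Since $n=(h+4)Bm$, it suffices to show that some $m\le Ckn_0$ is admissible.

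(a) Take $t=(1-Q)/Q$. Then $\beta=t$ and $\alpha=s=2-1/Q\le q$. Hence

$$\Lambda\le k+1,\qquad \pi^{-1}\le k+1,\qquad N^2J^{-a}\le JN^{1/Q}.$$

Substitution in (3.1) proves (a).

(b) Take $t=(1-Q)/(J-1+Q)$. Direct calculation gives

$$J\alpha+\beta=\frac{J^2}{\Xi},\qquad \frac{J\alpha}{J\alpha+\beta}=s,\qquad \Xi=\frac J{Q(1+t)}.$$

It follows that

$$\frac{J^a}{\Lambda}=\binom ka(J\alpha)^a\beta^{k-a}\ge\frac{N^2\Xi^{-k}}{k+1}.$$

Thus $N^2J^{-a}\Lambda\le(k+1)\Xi^k$. This settles the case (C3) and bounds the first term of (3.1). The second term in braces is at most $\{(k+1)n_0^2J^a/\pi\}^{1/3}$. It remains to show that $J^a/\pi\le Ckn_0$.

Since $\pi\ge q^a$, we always have $J^a/\pi\le(J/q)^{sk+1}$. The inequality $(J/q)^{2s}\le J\Xi$ is equivalent to $1+t\le(J^2/Q)^t$, which holds because $J^2/Q>e$. Therefore, if $\varepsilon\le N^{-1/4}$,

$$(J/q)^{sk}\le N^{1/2}\Xi^{k/2}\le n_0 .$$

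As $q\to0$, we have $s\to(J-2)/(J-1)<1$, while $\Xi^{1/2}\ge1/q$. Thus $(J/q)^s\le\Xi^{1/2}$ for all sufficiently small $q$. This provides $q_0(J)$.

Finally, let $J=2$. Then $s=2Q/(1+Q)\le q$, so $J^a/\pi\le2(k+1)2^{sk}$. For $q\le3/4$,

$$2^{2s}\le2^{36/25}<25/9\le\Xi .$$

Hence $2^{sk}\le n_0$, and we may take $q_0(2)=3/4$. □

The lower bounds use two classes, coded as $\pm1$. We use the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. A test with both errors at most $1/3$ requires $\mathrm{TV}\ge1/3$.

**Lemma 2.** *Let $k$ be large and $0<\eta\le(4\log N)^{-1/2}$. There is a family of distributions with uniform $X$, satisfying $GP=\eta^2/2$ and $\varepsilon_g\ge\eta/\sqrt{8\log N}$, that cannot be distinguished from independence with both errors at most $1/3$ when $n\eta^2\le\Xi^{k/2}/3$.*

*Proof.* Choose a real orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{J-1}$ for the uniform measure on $\{1,\dots,J\}$. Then $\sum_{j\ge1}\phi_j^2\equiv J-1$. For $\nu\in\{0,\dots,J-1\}^k$, let $\phi_\nu(x)=\prod_i\phi_{\nu_i}(x_i)$, and let $|\nu|$ count the nonzero entries of $\nu$. With independent fair signs $\xi_\nu$, define

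$$\theta(x)=\sum_{\nu\ne0}\xi_\nu c_\nu\phi_\nu(x),\qquad c_\nu^2=\frac{\eta^2Q^{-|\nu|}}{\Xi^k-1}.$$

We have $\sum c_\nu^2=\sum c_\nu^2\phi_\nu(x)^2=\eta^2$ for every $x$. By Hoeffding's inequality,

$$\|\theta\|_\infty\le\eta\sqrt{4\log N}\le1$$

with probability at least $1-2/N$. Condition the signs on this event.

Let $X$ be uniform and $E(Y\mid X)=\theta(X)$. The classes are equally likely, and $GP=E\theta(X)^2/2=\eta^2/2$. Moreover,

$$\varepsilon_g=\frac{E|\theta(X)|}{\sqrt2}\ge\frac{\eta^2}{\sqrt2\,\|\theta\|_\infty}\ge\frac\eta{\sqrt{8\log N}} .$$

Relative to the null $\theta=0$, one record has likelihood ratio $1+YE\{\theta(X)\mid Z\}$. Conditioning on $Z$ preserves $\phi_\nu(X)$ if all coordinates in the support of $\nu$ are observed, and otherwise sends it to zero. The likelihood ratios for two sign vectors $\xi,\xi'$ therefore have inner product

$$1+\sum_{\nu\ne0} c_\nu^2q^{|\nu|}\xi_\nu\xi_\nu'\ \ge0 .$$

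Use $1+y\le e^y$, remove the conditioning, and use $\cosh y\le e^{y^2/2}$. The mixture of the $n$-record laws satisfies

$$1+\chi^2\le(1-2/N)^{-2}\exp\Big(\frac{n^2}2\sum_{\nu\ne0} c_\nu^4Q^{|\nu|}\Big)=(1-2/N)^{-2}\exp\Big(\frac{n^2\eta^4}{2(\Xi^k-1)}\Big).$$

For large $k$, this is below $1.1$, so $\mathrm{TV}<1/3$. □

The next lemma will show that pairs with little overlap can be hidden among single records.

**Lemma 3.** *Let $(M_v)$ be a finite vector of counts whose generating function, for all real $(y_v)$, is*

$$E\prod_v(1+y_v)^{M_v}=\exp\Big(\sum_v\mu_vy_v+\frac12\sum_{v,v'}\Gamma_{vv'}\sqrt{\mu_v\mu_{v'}}\,y_vy_{v'}\Big).$$

*Suppose that all $\mu_v>0$ and that $\Gamma$ is symmetric with Frobenius norm $\|\Gamma\|_F<1$. Then, relative to independent $\mathrm{Poisson}(\mu_v)$ counts,*

$$1+\chi^2\le(1-\|\Gamma\|_F^2)^{-1/2}.$$

*Proof.* Write $P_0$ for the Poisson law. Define the Charlier polynomials $C_\nu$, indexed by multi-indices, by

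$$\mathcal E_s(M)=\prod_v(1+s_v/\sqrt{\mu_v})^{M_v}e^{-s_v\sqrt{\mu_v}}=\sum_\nu C_\nu(M)\frac{s^\nu}{\sqrt{\nu!}} .$$

Since $E_0(\mathcal E_s\mathcal E_{s'})=e^{\langle s,s'\rangle}$, they are orthonormal and the series converges in $L^2(P_0)$. Write

$$\exp(s^{\mathsf T}\Gamma s/2)=\sum_\nu c_\nu \frac{s^\nu}{\sqrt{\nu!}}.$$

A homogeneous polynomial $\langle H,s^{\otimes r}\rangle$, with $H$ a symmetric tensor, contributes $r!\|H\|_F^2$ to the sum of squared coefficients in this normalization. Symmetrizing $\Gamma^{\otimes j}$ cannot increase its norm. Hence

$$\sum_\nu c_\nu^2\le\sum_{j\ge0}\frac{(2j)!}{(2^jj!)^2}\|\Gamma\|_F^{2j}=(1-\|\Gamma\|_F^2)^{-1/2}.$$

The function $\mathcal L=\sum c_\nu C_\nu$ belongs to $L^2(P_0)$ and satisfies $E_0(\mathcal L\mathcal E_s)=\exp(s^{\mathsf T}\Gamma s/2)$. The finite signed measure $\mathcal LP_0$ thus has the same generating function as $M$, so it is the law of $M$. Therefore $1+\chi^2=E_0\mathcal L^2=\sum c_\nu^2$. □

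**Lemma 4.** *Let $n=\lceil N^\gamma\rceil$, with $0<\gamma<4/5$. Suppose either that $\gamma<2/3$, or that for some $u\in(Q,1)$,*

$$2\gamma<2-u,\qquad 3\gamma<2+\frac{2(u-Q)^2}{\log J}. \tag{A.2}$$

*For all large $k$, no test based on $n$ records distinguishes independence from $GP\ge1/12$ with both errors at most $1/3$.*

*Proof.* **The two priors.** Create a $\mathrm{Poisson}(N)$ number of *light* atoms, each with weight $1/N$ and an independent fair sign. Independently create a $\mathrm{Poisson}(n)$ number of *heavy* atoms, each with weight $1/n$. Place every atom in an independent uniform cell.

To draw $(X,Y)$, choose an atom with probability proportional to its weight, and let $X$ be its cell. Under $H_0$, $Y$ is a fresh fair sign, so $X$ and $Y$ are independent. Under $H_1$, a light atom instead returns its own sign.

The total weight $W$ tends to $2$ in probability, and the class probabilities tend to $1/2$. The number of cells with exactly one light atom and no heavy atom is $\{e^{-1}+o_P(1)\}N$. These cells are pure under $H_1$. Consequently,

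$$GP\ge\frac1{4e}-o_P(1),$$

which exceeds $1/12$ with probability tending to one.

Give the statistician $\mathrm{Poisson}(nW)$ records. With probability tending to one, there are at least $n$. It therefore suffices to show that the laws of these records under the two priors have total variation distance tending to zero.

**Decomposition into clusters.** Each light atom emits $\mathrm{Poisson}(n/N)$ records, and each heavy atom emits $\mathrm{Poisson}(1)$ records. Call the records of one atom a *cluster*. Light and heavy clusters of size $j$ form independent Poisson processes, with expected counts

$$b_j=\frac{Ne^{-n/N}(n/N)^j}{j!},\qquad d_j=\frac{n}{e\,j!}.$$

Given the size, the strings in a cluster have the same joint law for both kinds of atom and both hypotheses, and they are independent of the labels. The labels are uniform on $\{\pm1\}^j$, except in light clusters under $H_1$. There they have likelihood ratio $2^{j-1}I\{\text{all labels agree}\}$.

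Call a cluster *exposed* if it has at least three records, or if it has two records with more than $uk$ jointly observed coordinates. When $\gamma<2/3$, expose all pairs instead. Reveal the following three independent objects, which determine the data:

1. the exposed clusters, without saying which are light;
2. the unexposed heavy pairs;
3. the pooled records from singletons and unexposed light pairs, without their grouping.

The second object has the same law under both hypotheses.

**The exposed clusters.** Poisson processes with intensities $\nu_1,\nu_0$ satisfy $\log(1+\chi^2)=\sum(\nu_1-\nu_0)^2/\nu_0$. Let $r$ be the probability that a pair is exposed. For the first object, this gives

$$\log(1+\chi^2)\le\frac{2rb_2^2}{d_2}+\sum_{j\ge3}\frac{2^{j-1}b_j^2}{d_j}=O\Big(\frac{rn^3}{N^2}+\frac{n^5}{N^4}\Big).$$

This tends to zero if $\gamma<2/3$. In the other case, Hoeffding's inequality gives $r\le e^{-2(u-Q)^2k}$, so it tends to zero by (A.2) and $\gamma<4/5$.

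**The pooled records.** If all pairs are exposed, the third object has the same law under both hypotheses. Otherwise, let $M_v$ count its records of value $v=(z,y)$. Let $\rho(v)$ be the law of one record with uniform $X$ and an independent fair label. Let $\Pi(v,v')$ be the probability that an ordered light pair equals $(v,v')$ and is unexposed.

Under either hypothesis, $(M_v)$ has the generating function in Lemma 3, with

$$\mu_v=(b_1+d_1)\rho(v)+2b_2\sum_{v'}\Pi(v,v'),\qquad \Gamma_{vv'}=\frac{2b_2\Pi(v,v')}{\sqrt{\mu_v\mu_{v'}}}.$$

The means $\mu_v$ are the same under both hypotheses, because each individual label is fair. Also, $\mu_v\ge n\rho(v)/e$.

Given observed sets $S,S'$, two consistent strings have probability $J^{-|S\cup S'|}$ when they come from one uniform cell. They have probability $J^{-|S|-|S'|}$ when they come from independent cells. The labels contribute a likelihood ratio of at most $2$. Since unexposed pairs have $|S\cap S'|\le uk$,

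$$\Pi(v,v')\le2N^u\rho(v)\rho(v').$$

Using $\sum\Pi\le1$ and (A.2), we obtain

$$\|\Gamma\|_F^2\le8e^2b_2^2N^u/n^2=O(n^2N^{u-2})\to0 .$$

By Lemma 3, the third object is within $o(1)$ in total variation of the same Poisson law under both hypotheses. Adding the distances for the three objects completes the proof. □

*Proof of Theorem 3.3.* Lemma 4, with $\gamma<2/3$, gives $\gamma_J(q)\ge2/3$. Lemma 2, with $\eta^2=2k^{-2}$, gives $\gamma_J(q)\ge\frac12\log_J\Xi$. The latter construction has uniform cells, so it also applies under (C3). This proves (i) and the lower bounds in (iii).

If $Q<2/3$, choose $u\in(Q,2/3)$. Then (A.2) holds for some $\gamma\in(2/3,4/5)$, so Lemma 4 gives $\gamma_J(q)>2/3$. Both uses of Lemma 4 remain valid for any constant purity threshold in $(0,1/12]$.

For the upper bounds, apply Theorem 3.2 with $G=1$ and $\delta=1/3$. By (2.1), we may take $\varepsilon$ to be the purity threshold divided by $\sqrt2$. If $Q\ge3/4$, then $1/(2Q)\le2/3$, so part (a) completes (ii). Part (b) completes (iii).

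Finally, the upper bound in (iv) is Theorem 3.2(b). The lower bound is Lemma 2 with $\eta=\varepsilon\sqrt{8\log N}$, which is admissible for large $k$ because $\varepsilon\le N^{-1/4}$. □
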